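# Resolvents of monotone vector fields with closed convex domain on separable CAT(0) and CAT(1) spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We prove that a maximal monotone vector field with closed convex domain on a separable Hadamard space has resolvents defined on the whole space. The same holds without separability if the tangent cones are flat. It fails on some nonseparable Hadamard spaces, even for fields with full domain. For such fields on a complete CAT(1) space which is separable or has flat tangent cones, we show that the logarithmic cosine resolvent is well defined at every point at distance less than $\pi/2$ from the domain.

## 1. INTRODUCTION

Let $K$ be a closed convex subset of a geodesic space $X$, and let $A$ assign to each $z\in K$ a nonempty set $Az$ of tangent vectors at $z$. The variational inequality for $A$ is the equilibrium problem of finding $z_0\in K$ with $f(z_0,y)\ge0$ for all $y\in K$, where

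$$f(z,y)=\sup_{v\in Az}\langle v,\log_zy\rangle. \tag{1.1}$$

It is one of the basic examples of Blum and Oettli [3]. In Hilbert spaces, Minty [20] proved that a maximal monotone operator has everywhere defined resolvents. The fundamental existence theorem is due to Browder [5] and to Hartman and Stampacchia [11].

Resolvents of equilibrium problems were constructed on Hadamard spaces by Kimura and Kishi [13], and on admissible CAT(1) spaces by Kimura [12]. Both papers assume the convexity of $f(z,\cdot)$ and the convex hull finite property. These assumptions are serious obstacles for (1.1). On a Hadamard manifold, the functions $\langle v,\log_z\cdot\rangle$ are all convex only in the Euclidean case [16]. Moreover, the closed convex hull of three points of a Hadamard space need not be compact [10].

The theory of monotone vector fields on Hadamard spaces [7, 8] therefore takes the existence of resolvents as a hypothesis, called the surjectivity condition. Whether maximality implies this condition was asked in [8] and is Question 1 of Chaipunya [6]. For fields with full domain, the answer is affirmative on finite-dimensional Hadamard manifolds [17, 18]. Chaipunya [6] recently extended this to proper Hadamard spaces with flat tangent cones in which all sets $\{y\mid\langle v,\log_zy\rangle>0\}$ are convex. He also treated arbitrary domains on the tripod, and left the general question open.

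In this paper, we answer the question for fields with closed convex domain, and in particular for fields with full domain. Maximality implies the surjectivity condition on **every separable Hadamard space**, and on every Hadamard space with flat tangent cones (Theorem 4.3). We do not assume local compactness, extendability of geodesics, or any continuity or boundedness of the field. We deduce that Kimura's logarithmic cosine resolvent is well defined for (1.1) on the corresponding complete CAT(1) spaces, of any diameter, at points at distance less than $\pi/2$ from $K$ (Theorem 4.4). This complements the theorem of [12] on convex bifunctions and does not contain it. Finally, we show that neither the assumption on the space nor the one on the domain can be omitted (Theorem 5.7).

The main difficulty is that $\langle v,\cdot\rangle$ is not linear on a singular tangent cone, so the usual KKM argument breaks down. We show that on a separable space the field nevertheless satisfies Jensen's inequality at every barycenter. Otherwise we could construct a point of $K$ at which no tangent vector is compatible with monotonicity.

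## 2. PRELIMINARIES

A Hadamard space is a complete CAT(0) space; see [2, 4] for the standard facts below. Let $X$ be such a space. We write $ty\oplus(1-t)p$ for the point of the segment $[p,y]$ at distance $t\,d(p,y)$ from $p$, and put

$$Q_p(x,y)=\tfrac12\left(d(p,x)^2+d(p,y)^2-d(x,y)^2\right).$$

Then $|Q_p(x,y)|\le d(p,x)d(p,y)$. For $y_t=ty\oplus(1-t)p$, we have

$$Q_p(x,y)+Q_y(x,p)=d(p,y)^2, \tag{2.2}$$

$$d(x,y_t)^2\le d(p,x)^2+t^2d(p,y)^2-2tQ_p(x,y). \tag{2.3}$$

The tangent cone $T_pX$ is the Euclidean cone over the completed space of directions at $p$. It is a Hadamard space with vertex $0$. We put $|\xi|=d(0,\xi)$ and $\langle\xi,\eta\rangle=Q_0(\xi,\eta)=|\xi||\eta|\cos\angle(\xi,\eta)$. The vector of length $d(p,y)$ in the direction of $[p,y]$ is denoted by $\log_py$. The mapping $\log_p$ is nonexpansive, and the nonnegative multiples of its values are dense in $T_pX$. The first variation formula gives

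$$\langle\log_px,\log_py\rangle=-\frac{d}{dt}\Big|_{t=0+}\frac{d(x,y_t)^2}{2}=\sup_{0<t\le1}\frac{Q_p(x,y_t)}{t}\ge Q_p(x,y). \tag{2.4}$$

In particular, the left-hand side is lower semicontinuous in $p$. We call $T_pX$ *flat* if it is isometric to a convex cone in a Hilbert space, with its vertex at the origin.

Let $y_1,\dots,y_n\in X$ have weights $\nu_i\ge0$, not all zero. Their *barycenter* $m$ is the unique minimizer of $\Psi=\frac12\sum_i\nu_id(\cdot,y_i)^2$. It belongs to every closed convex set containing the points $y_i$, and

$$\Psi(q)-\Psi(m)\ge\tfrac12\Big(\sum_i\nu_i\Big)d(q,m)^2 \tag{2.5}$$

for $q\in X$. By (2.4), a point $m$ is the barycenter if and only if

$$\sum_i\nu_i\langle\log_my_i,\eta\rangle\le0\quad\text{for all }\eta\in T_mX. \tag{2.6}$$

We use the following splitting theorem.

**Theorem 2.1** (Bridson–Haefliger [4, Theorems II.2.14 and II.6.15]). *A Hadamard space $T$ is isometric to a product $E\times T'$, where $E$ is a Hilbert space whose translations are exactly the isometries of $T$ with constant displacement. If $T$ is the union of the geodesic lines parallel to a given line, then that line lies in a slice $E\times\{a\}$.*

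Write $T_pX=E_p\times T_p'$ in this way, with the vertex over the origin of $E_p$. Identify both factors with their slices through the vertex, and let $P\xi$ and $\xi^\perp$ be the two components of $\xi$. They are positively homogeneous in $\xi$, and

$$\langle\xi,\eta\rangle=\langle P\xi,P\eta\rangle+\langle\xi^\perp,\eta^\perp\rangle. \tag{2.7}$$

**Lemma 2.1.** *If $w,w'\in T_pX$ satisfy $\langle w,\eta\rangle+\langle w',\eta\rangle=0$ for all $\eta\in T_pX$, then $w\in E_p$ and $w'=-w$.*

*Proof.* Taking $\eta=w$ and $\eta=w'$ gives $|w|^2=-\langle w,w'\rangle=|w'|^2$. We may thus assume that $w,w'$ are unit vectors whose rays form a line. The Busemann functions of these rays are $b=-\langle w,\cdot\rangle$ and $-b$.

From any point, draw the two asymptotic rays. The nonexpansive function $b$ decreases at unit rate on one and increases at unit rate on the other. Hence they form a parallel line, and Theorem 2.1 applies. $\square$

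A vector field $A$ assigns a set $Ay\subset T_yX$ to each $y\in X$. Its domain is $\{y\mid Ay\ne\emptyset\}$. It is *monotone* if

$$\langle v,\log_yz\rangle+\langle w,\log_zy\rangle\le0$$

whenever $v\in Ay$ and $w\in Az$. It is *maximal* if, in addition, it has no proper monotone extension. It satisfies the *surjectivity condition* if for every $x\in X$ and $\lambda>0$ there exists $z$ with $\lambda^{-1}\log_zx\in Az$.

## 3. JENSEN'S INEQUALITY FOR MONOTONE VECTOR FIELDS

Throughout this section, $X$ is a Hadamard space and $A$ is a monotone vector field whose domain $K$ is nonempty, closed and convex. We assume one of the following conditions.

- (S) $X$ is separable.
- (H) For each $y\in K$, either $T_yX$ is flat or $0\in Ay$.

For $m,y\in K$, put $y_t=ty\oplus(1-t)m$ and define

$$F(m,y)=\inf\left\{-\frac1t\langle v,\log_{y_t}m\rangle\ \Big|\ t\in\,]0,1],\ v\in Ay_t\right\}.$$

By the definition and monotonicity,

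$$\langle w,\log_my\rangle\le F(m,y)\le-\langle v,\log_ym\rangle\qquad(w\in Am,\ v\in Ay). \tag{3.8}$$

Our aim is to prove that $\sum_i\nu_iF(m,y_i)\ge0$ when $m$ is the barycenter. We need three lemmas.

The first combines Ambrosio's formula for the metric derivative [1] with the almost everywhere differentiability of curves under an upper curvature bound; compare [9, 19]. We include a proof because we need the derivative to lie in the Hilbert factor.

Suppose (S) and fix a dense sequence $\{q_j\}$ in $X$. Let $c$ be a Lipschitz curve and $\phi_j=d(c(\cdot),q_j)$. We call $t$ *regular* if the speed $\ell=\lim_{\tau\to0}d(c(t+\tau),c(t))/|\tau|$ and all the derivatives $\phi_j'(t)$ exist, and

$$\sup_j\phi_j'(t)=\ell=\sup_j(-\phi_j'(t)).$$

**Lemma 3.2.** *Suppose* (S). *Then almost every $t$ is regular. If $t$ is regular and $m=c(t)$, then there exists $w\in E_m$ such that $\tau^{-1}\log_mc(t\pm\tau)\to\pm w$ as $\tau\downarrow0$ and*

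$$\frac{d}{dt}\frac{d(c(t),q)^2}{2}=-\langle w,\log_mq\rangle\quad\text{for all }q\in X.$$

*Proof.* Let $a^\pm=\sup_j(\pm\phi_j')$. For $s<t$ and either sign,

$$d(c(s),c(t))=\sup_j\big(\pm(\phi_j(t)-\phi_j(s))\big)\le\int_s^ta^\pm.$$

Also, $a^\pm(t)$ is at most the lower limit of the quotients defining the speed. Hence almost every $t$ is regular, by the Lebesgue differentiation theorem.

Let $t$ be regular. If $\ell=0$, take $w=0$. Otherwise, for $\varepsilon\in\,]0,\ell[$, choose $j$ with $-\phi_j'(t)>\ell-\varepsilon$. Then $q_j\ne m$. Let $\gamma$ be the geodesic of speed $\ell$ from $m$ to $q_j$. Since $Q_m(c(t+\tau),q_j)=-\tau\phi_j(t)\phi_j'(t)+o(\tau)$, inequality (2.3) gives

$$\limsup_{\tau\downarrow0}\frac{d(c(t+\tau),\gamma(\tau))}{\tau}\le\sqrt{2\ell\varepsilon}.$$

As $\varepsilon$ is arbitrary and $\log_m$ is nonexpansive, $\tau^{-1}\log_mc(t+\tau)$ converges to some $w$, and $d(w,\gamma'(0))\le\sqrt{2\ell\varepsilon}$. Apply (2.4) along $\gamma$ and let $\varepsilon\downarrow0$. We find that the right derivative of $d(c(\cdot),q)^2/2$ at $t$ is $-\langle w,\log_mq\rangle$ for every $q$.

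In the same way, $\tau^{-1}\log_mc(t-\tau)$ converges to some $w'$, and the left derivative is $\langle w',\log_mq\rangle$. The two derivatives agree for every $q=q_j$. By density, $\langle w,\eta\rangle+\langle w',\eta\rangle=0$ for all $\eta\in T_mX$. Lemma 2.1 completes the proof. $\square$

Applying this lemma to a geodesic, we obtain

$$\frac1t\langle v,\log_{y_t}m\rangle+\frac1{1-t}\langle v,\log_{y_t}y\rangle=0 \tag{3.9}$$

for almost every $t\in\,]0,1[$ and all $v\in T_{y_t}X$. The same equality is clear if $T_{y_t}X$ is flat or $v=0$. Under either (S) or (H), it follows that

$$F(m,y)+F(y,m)\le0. \tag{3.10}$$

The second lemma compares the Hilbert factor at a point with those at nearby barycenters. The idea of using barycenters to detect Euclidean structure goes back to Kleiner [15].

Fix $p,y_1,\dots,y_n\in X$. For $\sigma\in[0,\infty[^n$ and $s>0$, put

$$N(\sigma)=\sup_{\eta\in T_pX,\ |\eta|\le1}\sum_i\sigma_i\langle\log_py_i,\eta\rangle,\qquad W(\sigma)=\frac12N(\sigma)^2,$$

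$$W_s(\sigma)=\max_{m\in X}\left(\frac1{2s}\sum_i\sigma_i\big(d(p,y_i)^2-d(m,y_i)^2\big)-\frac{d(m,p)^2}{2s^2}\right).$$

The maximum is attained at the barycenter $m_s(\sigma)$ of $p,y_1,\dots,y_n$ with weights $1,s\sigma_1,\dots,s\sigma_n$. The function $N$ is Lipschitz. Two vectors of $T_pX$ lie in a common flat sector or line. Together with the triangle inequality for angles, this gives

$$N(\sigma_1,\sigma_2,0,\dots,0)^2=\sum_{i,j=1}^2\sigma_i\sigma_j\langle\log_py_i,\log_py_j\rangle. \tag{3.11}$$

**Lemma 3.3.** *Suppose* (S). *Then the following hold.*

- (i) *$d(p,m_s(\sigma))\le sN(\sigma)$.*
- (ii) *$0\le W_s\le W$, and $W_s\to W$ pointwise as $s\downarrow0$.*
- (iii) *$W(\sigma)-\frac12\left|\sum_i\sigma_iP\log_py_i\right|^2$ is a convex function of $\sigma$.*
- (iv) *$W_s$ has a Lipschitz gradient on $]0,\infty[^n$. For each $\tau\in\mathbb R^n$ and almost every $\sigma$,*
$$\partial_\tau^2W_s(\sigma)\le\Big|\sum_i\tau_iP\log_{m_s(\sigma)}y_i\Big|^2.$$

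*Proof.* By (2.4), we have $\frac12(d(p,y_i)^2-d(m,y_i)^2)\le\langle\log_py_i,\log_pm\rangle$ for all $m$. For $m=m_s(\sigma)$, inequality (2.5) with $q=p$ therefore gives

$$d(p,m)^2\le\frac s2\sum_i\sigma_i\big(d(p,y_i)^2-d(m,y_i)^2\big)\le sN(\sigma)d(p,m).$$

This is (i). Next, note that

$$W(\sigma)=\sup_{\eta\in T_pX}\Big(\sum_i\sigma_i\langle\log_py_i,\eta\rangle-\frac12|\eta|^2\Big).$$

Taking $\eta=s^{-1}\log_pm$ shows that $W_s\le W$, and taking $m=p$ shows that $W_s\ge0$. Taking $m=\gamma(s)$ for constant speed geodesics $\gamma$ from $p$ shows that $\liminf_{s\downarrow0}W_s\ge W$. This proves (ii).

By (2.7), the last supremum is the sum of the suprema over $E_p$ and over $T_p'$. The first equals $\frac12|\sum_i\sigma_iP\log_py_i|^2$ and the second is convex in $\sigma$. This proves (iii).

For (iv), let $m=m_s(\sigma)$ and $m'=m_s(\sigma')$. Adding the two instances of (2.5), we get

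$$d(m,m')^2\le\frac s2\sum_i(\sigma_i'-\sigma_i)\big(d(m,y_i)^2-d(m',y_i)^2\big). \tag{3.12}$$

Since $m_s$ has bounded range, it is Lipschitz. The convex function $W_s$ has a subgradient with components $(d(p,y_i)^2-d(m_s(\sigma),y_i)^2)/(2s)$. This subgradient is Lipschitz in $\sigma$, so it is the gradient.

The set of $\sigma$ for which $0$ is regular for the curve $t\mapsto m_s(\sigma+t\tau)$ is a Borel set. It has full measure by Lemma 3.2 and Fubini's theorem. For such $\sigma$, let $w\in E_m$ be the derivative of the curve and let $b=\sum_i\tau_iP\log_my_i$. Then $\partial_\tau^2W_s(\sigma)=\langle w,b\rangle/s$, while (3.12) gives $|w|^2\le s\langle w,b\rangle$. Hence $|w|\le s|b|$, and (iv) follows. $\square$

A *test family* is a finite family $\Gamma=\{(\nu_i,y_i,v_i)\}_{i=1}^n$ with $\nu_i>0$, $y_i\in K$ and $v_i\in Ay_i$. Its barycenter is that of the points $y_i$ with weights $\nu_i$. For $m\in K$, put $x_i=\nu_i\log_my_i$ and

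$$g_\Gamma(m)=\sum_i\nu_i\langle v_i,\log_{y_i}m\rangle,\qquad e_\Gamma(m)=\Big|\sum_iPx_i\Big|^2+n\sum_i|x_i^\perp|^2.$$

The function $g_\Gamma$ is continuous. A computation in $E_m$ shows that

$$e_\Gamma(m)=n\sum_i\nu_i^2d(m,y_i)^2-\sum_{i<j}|Px_i-Px_j|^2. \tag{3.13}$$

By (2.7) and the Cauchy–Schwarz inequality,

$$-\sum_i\langle x_i,\eta\rangle\le\sqrt{e_\Gamma(m)}\,|\eta|\qquad(\eta\in T_mX). \tag{3.14}$$

We call $m$ *exceptional* if it is the barycenter of a test family $\Gamma$ with $g_\Gamma(m)>0$. We will use the following observation twice.

(R) *Suppose that $m$ is the barycenter of $y_i\in K$ with weights $\nu_i>0$, and that $\sum_i\nu_iF(m,y_i)<-a$. Then there is a test family $\Gamma$ with barycenter $m$, with the same vectors $x_i$ at $m$, and with $g_\Gamma(m)>a$.*

Indeed, choose $t_i$ and $v_i$ almost realizing $F(m,y_i)$, and replace $(\nu_i,y_i)$ by $(\nu_i/t_i,\ t_iy_i\oplus(1-t_i)m)$. The barycenter is unchanged by (2.6).

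The next lemma is the key step. It produces a family for which $g_\Gamma$ is large and $e_\Gamma$ is small, while keeping control of the earlier families.

**Lemma 3.4.** *Suppose* (S). *Let $p$ be exceptional, let $a>0$, and let $\Gamma_1,\dots,\Gamma_l$ $(l\ge0)$ be test families with $\sum_ke_{\Gamma_k}(p)<1$. Then every neighborhood of $p$ contains the barycenter $m$ of a test family $\Gamma$ such that*

$$g_\Gamma(m)>a\quad\text{and}\quad e_\Gamma(m)+\sum_ke_{\Gamma_k}(m)<1.$$

*Proof.* The proof has three steps.

**Step 1. Reduction to two points.** Let $p$ be the barycenter of a test family $\{(\nu_i,z_i,w_i)\}$ with $\sum_i\nu_i=1$ and $\sum_i\nu_i\langle w_i,\log_{z_i}p\rangle=3\delta_0>0$. Put

$$L=\sup\left\{\frac{\langle v,\log_yp\rangle}{d(p,y)}\ \Big|\ y\in K\setminus\{p\},\ v\in Ay\right\}.$$

Then $L>0$, and $L<\infty$ because $Ap\ne\emptyset$. By (3.10), for $m\in K$,

$$F(m,p)\le-F(p,m)\le Ld(p,m). \tag{3.15}$$

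Let $D=\max_id(p,z_i)$ and take $t>0$ with $tLD^2<2\delta_0$. Choose $y_1\ne p$ and $v_1\in Ay_1$ for which the quotient defining $L$ exceeds $L-t\delta_0$. Let $\xi$ be the unit vector in the direction of $\log_py_1$. By (2.6), one of the pairs $(z_i,w_i)$, which we call $(y_2,v_2)$, satisfies

$$\langle v_2,\log_{y_2}p\rangle-L\langle\xi,\log_py_2\rangle\ge3\delta_0.$$

List the points and vectors of $\Gamma_1,\dots,\Gamma_l$, with repetitions, as $(y_3,v_3),\dots,(y_n,v_n)$. We apply Lemma 3.3 to $p,y_1,\dots,y_n$. For $\sigma^0=(1/d(p,y_1),t,0,\dots,0)$, equality (3.11) gives

$$N(\sigma^0)\le1+t\langle\xi,\log_py_2\rangle+\tfrac12t^2D^2.$$

Hence

$$LN(\sigma^0)-\sum_i\sigma_i^0\langle v_i,\log_{y_i}p\rangle<-t\delta_0.$$

Put $\delta=t\delta_0$. By continuity, (3.8), (3.15) and Lemma 3.3 (i), there is a bounded neighborhood $O$ of $\sigma^0$ in $[0,\infty[^n$ such that

$$\frac1sF(m,p)+\sum_i\sigma_iF(m,y_i)<-\delta,\qquad m=m_s(\sigma), \tag{3.16}$$

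for all $\sigma\in O$ and all sufficiently small $s$.

**Step 2. Averaging over the weights.** Put

$$\theta=1-\sum_ke_{\Gamma_k}(p),\qquad R=\max_id(p,y_i),\qquad B=\sup_{\sigma\in O}(\sigma_1+\sigma_2).$$

Choose $M>0$ so large and $\kappa>0$ so small that

$$2(n+1)\frac{a^2}{\delta^2}\left(\frac B{\sqrt M}+2nR\kappa\right)^2<\frac\theta2. \tag{3.17}$$

Let $\varphi(\sigma)=\varphi_1(\sigma_1,\sigma_2)\varphi_2(\sigma_3,\dots,\sigma_n)$ be a product of smooth probability densities, with compact support in $O\,\cap\,]0,\infty[^n$ and with $\sigma_i<\kappa$ on its support for $i\ge3$. If $l=0$, the factor $\varphi_2$ is absent. Keep $\varphi_1$ fixed and let $\varphi_2$ concentrate at the origin. By (3.11) and the continuity of $W$, we have $\int W\partial_j^2\varphi\to d(p,y_j)^2$ for $j=1,2$. We may therefore fix $\varphi$ so that

$$M\sum_{j=1}^2\Big(d(p,y_j)^2-\int W\partial_j^2\varphi\Big)<\frac\theta4.$$

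Let $I_k\subset\{3,\dots,n\}$ index the entries of $\Gamma_k$, and let $\mu_i$ $(i\in I_k)$ be its weights. Let $\tau_{ij}\in\mathbb R^n$ have the entries $\mu_i$ and $-\mu_j$ in the places $i$ and $j$, and zeros elsewhere. With $m=m_s(\sigma)$, define

$$\Theta_s(\sigma)=\sum_k\Big(|I_k|\sum_{i\in I_k}\mu_i^2d(m,y_i)^2-\sum_{\substack{i,j\in I_k\\ i<j}}\partial_{\tau_{ij}}^2W_s(\sigma)\Big)+M\sum_{j=1}^2\big(d(m,y_j)^2-\partial_j^2W_s(\sigma)\big).$$

By (3.13) and Lemma 3.3 (iv), for almost every $\sigma$,

$$\Theta_s(\sigma)\ge\sum_ke_{\Gamma_k}(m)+M\sum_{j=1}^2|(\log_my_j)^\perp|^2.$$

On the other hand, Lemma 3.3 (ii) and (iii) give, for every $\tau\in\mathbb R^n$,

$$\int\varphi\,\partial_\tau^2W_s=\int W_s\partial_\tau^2\varphi\ \longrightarrow\ \int W\partial_\tau^2\varphi\ge\Big|\sum_i\tau_iP\log_py_i\Big|^2$$

as $s\downarrow0$. Since $m_s\to p$ uniformly on $O$, equality (3.13) at $p$ yields

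$$\limsup_{s\downarrow0}\int\Theta_s\varphi\le\sum_ke_{\Gamma_k}(p)+\frac\theta4.$$

Thus, for every sufficiently small $s$, there exists $\sigma$ in the support of $\varphi$ such that $m=m_s(\sigma)$ satisfies

$$\sum_ke_{\Gamma_k}(m)+M\sum_{j=1}^2|(\log_my_j)^\perp|^2<1-\frac\theta2. \tag{3.18}$$

We take $s$ so small that (3.16) holds and $m$ lies in the given neighborhood of $p$.

**Step 3. Construction of $\Gamma$.** Put $x_0=s^{-1}\log_mp$ and $x_i=\sigma_i\log_my_i$ for $i\ge1$. By (2.6), we have $\sum_{i=0}^n\langle x_i,\eta\rangle\le0$ for all $\eta\in T_mX$. Taking $\eta\in E_m$ gives $\sum_{i=0}^nPx_i=0$. Taking $\eta=x_0^\perp$ and using (3.18) gives

$$|x_0^\perp|\le\sum_{i=1}^n|x_i^\perp|\le\frac B{\sqrt M}+2nR\kappa.$$

Multiply the weights $1/s,\sigma_1,\dots,\sigma_n$ by $a/\delta$ and apply (R) to (3.16). We obtain a test family $\Gamma$ with $n+1$ entries, with barycenter $m$, and with $g_\Gamma(m)>a$. By (3.17), it satisfies $e_\Gamma(m)<\theta/2$. Together with (3.18), this proves the lemma. $\square$

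**Theorem 3.2.** *Suppose* (S) *or* (H). *If $m$ is the barycenter of $y_1,\dots,y_n\in K$ with weights $\nu_i$, then*

$$\sum_i\nu_iF(m,y_i)\ge0.$$

*Proof.* Suppose (H). If $0\in Am$, use (3.8). If $T_mX$ is flat, then (2.6) with $\eta=\sum_i\nu_i\log_my_i$ shows that this vector is zero, and (3.8) applies again.

Suppose (S). By (R), it suffices to show that there is no exceptional point. Assume that $p_0$ is one, and let $B_0$ be a closed ball of $K$ centered at $p_0$. We construct inductively test families $\Gamma_l=\{(\nu_{li},y_{li},v_{li})\}_i$ with barycenters $p_l$ such that

$$g_{\Gamma_l}(p_l)>l,\qquad\sum_{k\le l}e_{\Gamma_k}(p_l)<1.$$

We also construct closed balls $B_l\subset B_{l-1}$ of $K$, centered at $p_l$ and of radius in $]0,1/l[$, on which $g_{\Gamma_l}>l$ and

$$-\sum_i\nu_{ki}\langle\log_my_{ki},\log_mq_j\rangle<d(m,q_j)+\frac1l\qquad(m\in B_l,\ j,k\le l). \tag{3.19}$$

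Lemma 3.4 provides $\Gamma_l$ and $p_l$, with $p_l$ in the interior of $B_{l-1}$. By (3.14), the inequalities (3.19) hold at $m=p_l$. Their left-hand sides are upper semicontinuous in $m$, and $g_{\Gamma_l}$ is continuous. Hence $B_l$ exists.

Since $K$ is complete, the balls have a common point $m\in K$. Letting $l\to\infty$ in (3.19) and using homogeneity and density, we get

$$-\sum_i\nu_{ki}\langle\log_my_{ki},\eta\rangle\le|\eta|$$

for all $k$ and all $\eta\in T_mX$. Take $w\in Am$. By monotonicity,

$$k<g_{\Gamma_k}(m)\le-\sum_i\nu_{ki}\langle w,\log_my_{ki}\rangle\le|w|$$

for every $k$, a contradiction. $\square$

## 4. RESOLVENTS FOR A MONOTONE VECTOR FIELD

We now prove the main theorem.

**Theorem 4.3.** *Let $X$ be a Hadamard space and $A$ a monotone vector field whose domain $K$ is nonempty, closed and convex. Suppose that $X$ is separable or that* (H) *holds. Then, for every $x\in X$ and $\lambda>0$, there exists a unique $z\in K$ such that*

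$$\langle v,\log_yz\rangle+\frac1\lambda\langle\log_zx,\log_zy\rangle\le0$$

*for all $y\in K$ and $v\in Ay$. In particular, if $A$ is maximal, then it satisfies the surjectivity condition.*

The last assertion also holds for the uncompleted tangent cones of [7, 8], since they contain $\lambda^{-1}\log_zx$.

As in [12], we use a KKM argument based on barycenters, followed by a universal net. Our inequalities are not convex, so we cannot pass to a $\Delta$-limit. Instead, we solve auxiliary problems at the same time and use them to rule out a positive asymptotic radius at a point which is not a solution.

*Proof.* Replacing $A$ by $\lambda A$, we may assume that $\lambda=1$. We proceed in four steps.

**Step 1. Reformulation and uniqueness.** For $m,y\in K$ and $v\in Ay$, put

$$h(m,y)=F(m,y)-\langle\log_mx,\log_my\rangle,$$

$$G_{y,v}(m)=\langle v,\log_ym\rangle+\langle\log_mx,\log_my\rangle.$$

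Each $G_{y,v}$ is lower semicontinuous. With $y_t=ty\oplus(1-t)m$, we have

$$-h(m,y)=\sup\{G_{y_t,v}(m)/t\mid t\in\,]0,1],\ v\in Ay_t\}.$$

Thus $z$ is a solution if and only if $h(z,y)\ge0$ for all $y\in K$. By (3.10), (2.4) and (2.2),

$$h(m,y)+h(y,m)\le-d(m,y)^2, \tag{4.20}$$

which proves uniqueness.

For $p\in K$, let $\Lambda(p)$ be the least nonnegative number such that $G_{y,v}(p)\le\Lambda(p)d(p,y)$ for all $y\in K$ and $v\in Ay$. It is at most $|w|+d(p,x)$ for any $w\in Ap$. Also, $h(p,y)\ge-\Lambda(p)d(p,y)$. We have to find $p$ with $\Lambda(p)=0$.

**Step 2. Solution of finite systems.** Introduce a variable $u_0\in K$, and a variable $u_i\in K$ for each $i=(p,\mu)\in K\times\,]0,\infty[$. Put

$$h_0=h,\qquad h_i(u,y)=h(u,y)-\frac1\mu Q_u(p,y).$$

By Theorem 3.2, (2.4) and (2.6), each of these bifunctions satisfies the inequality of Theorem 3.2 in place of $F$.

For all $y\in K$, $v\in Ay$ and $i=(p,\mu)$, consider the following lower semicontinuous functions. To each we assign two *ends*.

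| | Function | Ends |
|---|---|---|
| (C1) | $G_{y,v}(u_0)$ | $u_0,\ y$ |
| (C2) | $G_{y,v}(u_i)+\mu^{-1}Q_{u_i}(p,y)$ | $u_i,\ y$ |
| (C3) | $\mu^{-1}d(u_i,p)^2-\Lambda(p)d(u_i,p)$ | $u_i,\ p$ |
| (C4) | $d(u_0,u_i)^2+\mu^{-1}Q_{u_i}(p,u_0)$ | $u_0,\ u_i$ |

By Step 1, they are bounded above, respectively, by

$$-h_0(u_0,y),\qquad-h_i(u_i,y),\qquad-h_i(u_i,p),\qquad-h_0(u_0,u_i)-h_i(u_i,u_0). \tag{4.21}$$

We claim that any finitely many of these functions, say $C_1,\dots,C_N$, can be made simultaneously at most a given $\varepsilon>0$.

Let $I$ index the variables which occur, and let $D_j$ be the squared distance between the ends of $C_j$. Fix $o\in K$ and $\rho>0$. For $\beta$ in the standard simplex of $\mathbb R^N$, let $u(\beta)\in K^I$ be the unique minimizer of

$$\sum_j\beta_jD_j+\rho\sum_{i\in I}d(u_i,o)^2.$$

This function is strongly convex uniformly in $\beta$, and its minimizers stay in a bounded set. The argument for (3.12) thus shows that $u(\beta)$ is continuous.

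Each $u_i(\beta)$ is the barycenter of $o$, with weight $\rho$, and of the opposite ends of those $C_j$ having $u_i$ as an end, with weights $\beta_j$. Apply the inequality of Theorem 3.2 to $h_i$, sum over $i\in I$, and use (4.21). We obtain

$$\sum_j\beta_jC_j(u(\beta))\le\rho\sum_{i\in I}h_i(u_i(\beta),o).$$

Each $h_i(\cdot,o)$ is bounded above on $K$, because

$$h(u,o)\le\Lambda(o)d(u,o)-d(u,o)^2\quad\text{and}\quad-Q_u(p,o)\le\tfrac12d(p,o)^2.$$

For small $\rho$, we therefore have $\sum_j\beta_jC_j(u(\beta))\le\varepsilon$ for all $\beta$. Each $\beta$ then belongs to the closed set $\{\beta'\mid C_j(u(\beta'))\le\varepsilon\}$ for some $j$ with $\beta_j>0$. By the classical KKM lemma, these $N$ sets have a common point. This proves the claim.

**Step 3. Choice of $p$.** By Step 2, there is a net of families $(u_i^\alpha)_i$ along which each of the functions (C1)–(C4) has upper limit at most zero. We pass to a universal subnet. Since

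$$G_{y,v}(u)\ge-|v|d(u,y)+\tfrac12\big(d(u,y)^2-d(x,y)^2\big),$$

the net $\{u_0^\alpha\}$ is eventually bounded. Hence $r(q)=\lim_\alpha d(u_0^\alpha,q)$ exists for every $q\in K$. The function $r^2$ is continuous and strongly convex, so it has a minimizer $p\in K$.

**Step 4. Proof that $\Lambda(p)=0$.** Suppose that $\Lambda=\Lambda(p)>0$, and let $\varepsilon\in\,]0,\Lambda[$. Choose $y\ne p$ and $v\in Ay$ with

$$G_{y,v}(p)>(\Lambda-\varepsilon)d(p,y).$$

Take $\mu\in\,]0,1[$ so small that $\mu\Lambda\le d(p,y)$ and that $G_{y,v}>(\Lambda-\varepsilon)d(p,y)$ on the ball of radius $2\mu\Lambda$ about $p$. Write $u^\alpha=u^\alpha_{(p,\mu)}$.

By (C3), we have $\lim_\alpha d(u^\alpha,p)\le\mu\Lambda$. By (2.2) and (C2),

$$\lim_\alpha Q_p(u^\alpha,y)\ge-\lim_\alpha Q_{u^\alpha}(p,y)\ge\mu(\Lambda-\varepsilon)d(p,y).$$

Let $q\in[p,y]$ be the point at distance $\mu\Lambda$ from $p$. Then (2.3) yields

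$$\lim_\alpha d(u^\alpha,q)\le\mu\sqrt{2\Lambda\varepsilon}.$$

On the other hand, (C4) and (2.2) give

$$(1+\mu)\lim_\alpha d(u_0^\alpha,u^\alpha)^2\le\lim_\alpha Q_{u_0^\alpha}(p,u^\alpha)\le r(p)\lim_\alpha d(u_0^\alpha,u^\alpha).$$

Consequently,

$$r(p)\le r(q)\le\frac{r(p)}{1+\mu}+\mu\sqrt{2\Lambda\varepsilon},$$

so that $r(p)\le2\sqrt{2\Lambda\varepsilon}$. Since $\varepsilon$ is arbitrary, $u_0^\alpha\to p$. By (C1) and lower semicontinuity, $G_{y,v}(p)\le0$ for all $y\in K$ and $v\in Ay$. This contradicts $\Lambda>0$. Hence $z=p$ is the required point.

Finally, adding $\lambda^{-1}\log_zx$ to $Az$ preserves monotonicity. If $A$ is maximal, this vector therefore belongs to $Az$. $\square$

We turn to a complete CAT(1) space $X$ of arbitrary diameter. We replace $d$ by $\min\{d,\pi\}$. Convexity of sets, monotonicity of vector fields and the bifunction (1.1) now refer only to pairs of points at distance less than $\pi$. Accordingly,

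$$\operatorname{Equil}f=\{z\in K\mid f(z,y)\ge0\text{ for all }y\in K\text{ with }d(z,y)<\pi\}.$$

We call $A$ *upper hemicontinuous* if $\limsup_{t\downarrow0}f(ty\oplus(1-t)z,y)\le f(z,y)$ for all such pairs in $K$. The following result is the counterpart of [12, Theorem 4.6] for variational inequalities.

**Theorem 4.4.** *Let $X$ be a complete CAT(1) space which is separable or has flat tangent cones. Let $A$ be a monotone vector field whose domain $K$ is nonempty, closed and convex, and define $f$ by* (1.1). *Suppose that $A$ is either upper hemicontinuous or maximal among the monotone vector fields with domain $K$. For $x\in X$ with $d(x,K)<\pi/2$, put $K_x=\{y\in K\mid d(x,y)<\pi/2\}$ and*

$$R_fx=\Big\{z\in K_x\ \Big|\ \inf_{y\in K_x}\big(f(z,y)-\log\cos d(x,y)+\log\cos d(x,z)\big)\ge0\Big\}.$$

*Then the following hold.*

- (i) *$R_fx$ is a singleton.*
- (ii) *For any two such points $x_1,x_2$,*
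$$\frac{\cos d(x_1,R_fx_2)}{\cos d(x_1,R_fx_1)}+\frac{\cos d(x_2,R_fx_1)}{\cos d(x_2,R_fx_2)}\le2\cos d(R_fx_1,R_fx_2).$$
- (iii) *$\operatorname{Fix}R_f=\operatorname{Equil}f$.*

*Proof.* Let $\ell_zy\in T_zX$ be the vector of length $\sin d(z,y)$ in the direction of $[z,y]$. It is zero if $d(z,y)\in\{0,\pi\}$. For $z\in K_x$, put $w(z,x)=\ell_zx/\cos d(z,x)$. We first observe that $z\in R_fx$ if and only if

$$\langle w(z,x),\log_zy\rangle\le f(z,y)\qquad(y\in K,\ d(z,y)<\pi). \tag{4.22}$$

Indeed, let $y_t=ty\oplus(1-t)z$. The left-hand side is the derivative of $\log\cos d(x,y_t)$ at $t=0$. Necessity follows from $f(z,y_t)=tf(z,y)$. Sufficiency follows from the convexity of $-\log\cos d(x,\cdot)$ on $K_x$.

Let $\hat X$ be the Euclidean cone over $X$, with vertex $o$. By Berestovskii's theorem [4, Theorem II.3.14], it is a Hadamard space. The cone $\hat K$ over $K$ is closed and convex in it. For $r>0$, we have $T_{(r,y)}\hat X=\mathbb R\times T_yX$ and

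$$\log_{(r,y)}(s,z)=\big(s\cos d(y,z)-r,\ s\,\ell_yz\big).$$

Define $\hat A(r,y)=\{(0,rv)\mid v\in Ay\}$ and $\hat Ao=\{0\}$. Since

$$\langle(0,rv),\log_{(r,y)}(s,z)\rangle=rs\langle v,\ell_yz\rangle,$$

the field $\hat A$ is monotone with domain $\hat K$. It satisfies (S) or (H).

Apply Theorem 4.3 to $\hat A$, the point $(1,x)$ and $\lambda=1$. If the solution were $o$, then (2.4) would give $\cos d(x,y)\le0$ for all $y\in K$, contrary to $d(x,K)<\pi/2$. Thus it is a point $(s,z)$ with $s>0$, and

$$rs\langle v,\ell_yz\rangle+(\cos d(z,x)-s)(r\cos d(z,y)-s)+r\langle\ell_zx,\ell_zy\rangle\le0$$

for all $r>0$, $y\in K$ and $v\in Ay$. Taking $y=z$ and varying $r$ gives $s=\cos d(z,x)$. Hence $z\in K_x$ and

$$\langle v,\log_yz\rangle+\langle w(z,x),\log_zy\rangle\le0\qquad(v\in Ay,\ d(z,y)<\pi). \tag{4.23}$$

If $A$ is maximal in the stated sense, then $w(z,x)\in Az$, and (4.22) follows.

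Suppose instead that $A$ is upper hemicontinuous. Equality (3.9), with $m=z$, holds on $[z,y]$ for a dense set of $t$. This is clear for flat tangent cones. In the separable case, it follows by applying (3.9) to the geodesic from $(1,z)$ to $(1,y)$ and the vectors $(0,v)$. For these $t$ and $v\in Ay_t$, inequality (4.23) gives

$$f(y_t,y)\ge-\frac{1-t}{t}\langle v,\log_{y_t}z\rangle\ge(1-t)\langle w(z,x),\log_zy\rangle.$$

Letting $t\downarrow0$, we obtain (4.22). Thus $R_fx\ne\emptyset$ in both cases.

Now let $z_j\in R_fx_j$ for $j=1,2$. By (4.22) and monotonicity,

$$\langle w(z_1,x_1),\ell_{z_1}z_2\rangle+\langle w(z_2,x_2),\ell_{z_2}z_1\rangle\le0.$$

This also holds trivially if $d(z_1,z_2)=\pi$. Inequality (2.4) in $\hat X$ shows that

$$\langle\ell_zx,\ell_zy\rangle\ge\cos d(x,y)-\cos d(z,x)\cos d(z,y).$$

Combining the two, we obtain the inequality of (ii) for $z_1,z_2$. If $x_1=x_2$, its left-hand side is the sum of a positive number and its reciprocal, which forces $z_1=z_2$. This proves (i) and (ii). Since $w(z,z)=0$, assertion (iii) follows from (4.22). $\square$

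## 5. EXISTENCE OF SOLUTIONS AND COUNTEREXAMPLES

As in [12], the inequality of Theorem 4.4 allows us to apply a fixed point theorem. Recall that a sequence is $\Delta$-convergent to $z$ if $z$ is the unique asymptotic center of each of its subsequences.

**Theorem 5.5** (Kimura–Kohsaka [14]). *Let $K$ be a nonempty complete CAT(1) space with $\operatorname{diam}K<\pi/2$. Suppose that $T\colon K\to K$ satisfies*

$$\cos^2d(Tx,Ty)\ge\cos d(Tx,y)\cos d(Ty,x)$$

*for all $x,y\in K$. Then, for each $x\in K$, the sequence $\{T^nx\}$ is $\Delta$-convergent to a fixed point of $T$.*

We obtain a theorem of Browder–Hartman–Stampacchia type.

**Theorem 5.6.** *Under the assumptions of Theorem 4.4, suppose that $\operatorname{diam}K<\pi/2$. Then $\operatorname{Equil}f\ne\emptyset$, and $\{R_f^nx\}$ is $\Delta$-convergent in $K$ to a point of $\operatorname{Equil}f$ for every $x\in K$.*

*Proof.* By Theorem 4.4 (ii) and the inequality of arithmetic and geometric means, the restriction of $R_f$ to $K$ satisfies the hypothesis of Theorem 5.5. The conclusion follows from Theorem 4.4 (iii). $\square$

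By rescaling the metric, the existence assertion holds for every bounded $K$ when $X$ is a Hadamard space satisfying the other assumptions.

We finish by showing that the assumptions of Theorem 4.3 are needed.

**Theorem 5.7.** *There exist*

- (i) *a maximal monotone vector field on a compact Hadamard space which fails the surjectivity condition;*
- (ii) *a maximal monotone vector field with full domain on a nonseparable Hadamard space which fails the surjectivity condition.*

*Proof.* Let $\Delta$ be a solid Euclidean equilateral triangle of side $1$, with vertices $y_1,y_2,y_3$ indexed modulo $3$. For $z\in\Delta\setminus\{y_i\}$, let $\theta_i(z)=\angle_{y_i}(y_{i+1},z)$.

Take the segment of length $1/10$ from $y_i$ on which $\theta_i=\pi/12$. Glue to it an equilateral triangle $\Delta_i$ of side $1/10$ along one side. The resulting space $X_0$ is compact, and it is CAT(0) by [4, Theorem II.11.1].

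Let $v_i$ be the unit vector at $y_i$ along the other side of $\Delta_i$. The space of directions at $y_i$ is a metric tree, and

$$\angle(v_i,\log_{y_i}z)=\frac\pi3+\left|\theta_i(z)-\frac\pi{12}\right|\qquad(z\in\Delta\setminus\{y_i\}).$$

The angles of $v_i$ and $v_{i+1}$ with the side $[y_i,y_{i+1}]$ are thus $5\pi/12$ and $7\pi/12$. Their cosines add up to zero, so the three pairs $(y_i,v_i)$ form a monotone vector field $A_0$.

Put $c=\cos(11\pi/24)>0$. We claim that for every $z\in X_0$ there exists $i$ such that

$$z\ne y_i\quad\text{and}\quad\langle v_i,\log_{y_i}z\rangle\ge c\,d(y_i,z). \tag{5.24}$$

If $z\in\Delta$, cut $\Delta$ into three triangles at its center. We find $i$ with $z\ne y_i$ and $\theta_i(z)\le\pi/6$, and the angle with $v_i$ is then at most $5\pi/12$. If $z\in\Delta_{i+1}$, then $\angle_{y_i}(y_{i+1},z)\le\arcsin(1/10)<\pi/24$ by comparison, and the angle with $v_i$ is at most $11\pi/24$. This proves the claim.

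Let $x\in X_0$ and $\lambda>c^{-1}\operatorname{diam}X_0$. By (5.24), each $z\in X_0$ satisfies

$$\langle v_i,\log_{y_i}z\rangle+\frac1\lambda\langle\log_zx,\log_zy_i\rangle>0 \tag{5.25}$$

for some $i$. Hence no monotone extension of $A_0$ satisfies the surjectivity condition. Zorn's lemma gives (i).

For (ii), attach a half-line at every point of $X_0\setminus\{y_1,y_2,y_3\}$. The resulting space $X$ is a nonseparable Hadamard space. At every point of each half-line, including its base point, let $Vz$ be the unit vector pointing along the half-line away from $X_0$. Put $Vy_i=v_i$.

Consider two distinct points which are not both among the $y_i$. At one of them, $V$ makes the angle $\pi$ with the segment joining them. Since all the vectors have length one, the monotonicity inequality holds for this pair. Thus $V$ is monotone with full domain.

Let $z\notin X_0$. Its base point has the same direction as $z$ from each $y_i$, so (5.24) holds for some $i$. Moreover, $\langle\log_zx,\log_zy_i\rangle>0$. Hence every $z\in X$ satisfies (5.25) for some $i$. Any maximal monotone extension of $V$ therefore has full domain and fails the surjectivity condition. $\square$
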